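\documentclass{amsart}
\usepackage[marginratio=1:1]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\CC}{\mathcal C}
\newcommand{\mm}{\mathbf m}
\newcommand{\ReLU}{\mathrm{ReLU}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bit}{bit}

\title[Approximation with finitely many continuous rules]{Optimal Approximation Complexity of Neural Networks with Finitely Many Continuous Training Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Networks with ReLU and $x^2$ activations approximate the unit ball of $W^{n,\infty}([0,1]^d)$ to accuracy $\epsilon$ with $O(\epsilon^{-d/n})$ parameters, which is optimal if the parameters are chosen by one continuous rule. We show that if one may keep the best of $K$ continuous rules, the optimal number of parameters has order $\epsilon^{-d/n}/K+\epsilon^{-d/(2n)}$, uniformly in $K$. At constant depth the order is $\epsilon^{-d/n}/\min\{K,\log(1/\epsilon)\}$. Thus each yes-or-no decision allowed to an otherwise continuous training procedure halves the size of the network, until the VC-dimension limit is reached. ReLU alone attains these rates. We also find the optimal order on unions of coordinate subspaces, with constants independent of the ambient dimension.
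\end{abstract}

\maketitle

\section{Introduction}

The number of parameters that a neural network needs to approximate a function in $W^{n,\infty}([0,1]^d)$ within $\epsilon$ depends on how the parameters may be chosen. Yarotsky \cite{yar17} obtained $O(\epsilon^{-d/n}\log(1/\epsilon))$ with ReLU networks. Goverse, Hamdan and Tanner \cite{ght} obtained $O(\epsilon^{-d/n})$ at constant depth with \emph{bi-activation} networks, which use both $\ReLU(x)=\max\{0,x\}$ and $x^2$. Their order matches a lower bound of DeVore, Howard and Micchelli \cite{dhm} for parameters that vary continuously with the target. Here we determine how far it can be improved when a prescribed amount of discontinuity is allowed.

Let $\F=\F_{d,n}$ be the set of functions on $[0,1]^d$ whose weak derivatives of orders $0,\dots,n$ are bounded by $1$, with the uniform metric. An \emph{architecture} is a layered feed-forward graph with an affine output, in which every hidden unit applies ReLU or $x^2$ to an affine function of some units of the preceding layer. Its \emph{size} $p$ is the number of weights and biases, and $M(a)$ is the function it computes with parameters $a\in\R^p$. A \emph{rule} is a continuous map $\F\to\R^p$. Unless stated otherwise,
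\[
N=\epsilon^{-d/n},
\]
the constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $d$ and $n$, and $\epsilon$ is smaller than such a constant.

\begin{theorem}[Optimal order with one rule, \cite{dhm,ght}]\label{thm:one}
If a rule $a$ satisfies $\|f-M(a(f))\|_\infty\le\epsilon$ for all $f\in\F$, then $p\gtrsim N$. Some bi-activation architecture of depth $O(1)$ and size $O(N)$ has such a rule.
\end{theorem}

The lower bound is quoted in \cite{ght} with continuity required of $a\mapsto M(a)$. What it needs is continuity of $f\mapsto a(f)$, as the next result shows.

\begin{theorem}[Optimal order without continuity, \cite{yar18,yz,siegel}]\label{thm:free}
The least size of a ReLU architecture with $\inf_a\|f-M(a)\|_\infty\le\epsilon$ for all $f\in\F$ has order $\sqrt N$.
\end{theorem}

An earlier, logarithmic, separation is in \cite{yarq}. Rates between the two extremes have been studied as a function of depth and width \cite{yar18,yz,lu,nagler}, but with no limit on the discontinuities of the selection.

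We measure discontinuity by counting rules. Say that $a_1,\dots,a_K$ \emph{attain accuracy $\epsilon$} if
\begin{equation}\label{eq:best}
\min_{1\le k\le K}\|f-M(a_k(f))\|_\infty\le\epsilon\qquad\text{for all }f\in\F .
\end{equation}
This models running a continuous training procedure from $K$ fixed seeds and keeping the best result. Let $\CC(\epsilon,K,L)$ be the least size of a bi-activation architecture of depth at most $L$ for which such rules exist. Define $\CC_{\ReLU}(\epsilon,K,L)$ likewise for ReLU architectures. Our main result joins Theorems \ref{thm:one} and \ref{thm:free} with no logarithmic loss.

\begin{theorem}[Optimal order with $K$ rules]\label{thm:main}
For all $K\ge1$,
\[
\CC(\epsilon,K,\infty)\asymp\CC_{\ReLU}(\epsilon,K,\infty)\asymp\frac NK+\sqrt N .
\]
\end{theorem}

Both bounds hold in stronger forms. For the lower bound it is enough that $\F$ is a union of $K$ arbitrary sets, on each of which the selection is continuous. For the upper bound we construct an infinite sequence of Lipschitz rules, of which at most $K-1$ fail on any given $f$. In particular, the least number of continuous pieces with which the order in Theorem \ref{thm:free} can be attained is of order $\sqrt N$.

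The same law holds under a depth constraint, including the constant depth of \cite{ght}. Only the point of saturation changes.

\begin{theorem}[Optimal order with $K$ rules: bounded depth]\label{thm:depth}
There is $L_0=L_0(d,n)$ such that for $0<\delta\le1/4$, $K\ge1$ and $L_0\le L\le N^{1/2-\delta}$,
\[
\CC_{\ReLU}(\epsilon,K,L)\asymp\frac{N}{\min\{K,\;L\log N\}},
\]
with constants that may also depend on $\delta$. For $L_0\le L\le\log N$, the same order holds for $\CC(\epsilon,K,L)$.
\end{theorem}

A successful rule can be found without trying all $K$. In the spirit of Smale's topological complexity \cite{smale}, a \emph{procedure with $q$ comparisons} is a binary tree of height at most $q$. Each inner node tests whether some continuous functional of $f$ is positive. Each leaf outputs parameters that are continuous on the set of $f$ reaching it.

\begin{theorem}[Optimal order with $q$ comparisons]\label{thm:tests}
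Theorems \ref{thm:main} and \ref{thm:depth} hold for procedures with $q$ comparisons, with $K=2^q$.
\end{theorem}

Hence $\frac d{2n}\log_2(1/\epsilon)+O(1)$ comparisons are necessary and sufficient to reach the smallest possible order of size. At constant depth the number is $\log_2\log(1/\epsilon)+O(1)$.

Finally, we consider the sparse input model of \cite{ght}. Let $\bar\chi^d_s$ be the set of points of $[0,1]^d$ with at most $s$ nonzero coordinates. The parameter count given there has order $\binom ds\epsilon^{-s/n}$.

\begin{theorem}[Optimal order with $K$ rules: low-dimensional subspaces]\label{thm:sparse}
Let $1\le s\le d$, $K\ge1$, $\epsilon<\epsilon_0(s,n)$ and $N_s=\binom ds\epsilon^{-s/n}$. If the error in \eqref{eq:best} is measured only on $\bar\chi^d_s$, the least size of a bi-activation architecture, or of a ReLU architecture, has order
\[
d+\frac{N_s}K+\sqrt{N_s},
\]
with constants depending only on $s$ and $n$.
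\end{theorem}

The lower bounds are short adaptations of the Borsuk--Ulam argument of \cite{dhm} and the VC-dimension argument of \cite{yar17}. The main contribution is the matching construction, which builds on three known ideas. Storing many bits in one weight goes back to \cite{bmm,bhlm}, and its use across scales follows \cite{siegel}. Shifting the rounding thresholds is the covering argument of Ostrand \cite{ostrand}; Krieg, Novak and Ullrich \cite{knu} combine such a covering with bisection to recover a vector from logarithmically many adaptive continuous measurements. Continuous low-dimensional encodings of sparse vectors appear in the theory of nonlinear widths \cite{dklt}, where the cost of decoding plays no role. The new ingredient is Lemma \ref{lem:memory}, a continuous encoding whose decoder is itself a network of optimal size.

\section{Approximation power of finitely many rules}

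The constructions behind Theorem \ref{thm:free} round about $N$ functionals of $f$ and pack the resulting bits into a few weights. If rounding is made continuous, a functional near a threshold produces a fractional ``bit'', which can corrupt every later bit in the same weight. With disjoint sets of thresholds for different rules, order $N$ rules guarantee that one of them has no fractional bits. With only $K$ rules, all we can guarantee is a rule with $O(N/K)$ fractional bits, in unknown places.

We therefore store a correction for each fractional bit. The corrections must appear and disappear continuously, and each must reach the right step of the decoder at constant cost. To achieve this we write the corrections and the decoding steps on one tape, and let both slide along the layers of the network as $f$ varies.

We use the functions
\[
[u]=\min\{1,\ReLU(u)\},\qquad \Lambda(u)=\ReLU(1-|u|),\qquad \psi(u)=[\,2-|u|\,].
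\]
These, the identity, and the minimum of two numbers are ReLU networks of constant size. Note that $\sum_{m\in\Z}\Lambda(m-u)=1$, and that $\psi$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. The constants in the next two lemmas are absolute.

\begin{lemma}[Extraction with corrections]\label{lem:extract}
For each $\beta\ge1$ there is a ReLU network of depth $O(1)$ and size $O(4^\beta)$ with the following property. Let $w=\sum_{i\ge1}b_i8^{-i}$ with all $b_i\in[0,1]$. Let $v,\mu\in[0,1]^\beta$ satisfy, for $i\le\beta$,
\begin{equation}\label{eq:corr}
\mu_i>0\ \Longrightarrow\ v_i=b_i,\qquad\qquad \mu_i<1\ \Longrightarrow\ b_i\in\{0,1\}.
\end{equation}
Then the network maps $(w,v,\mu)$ to $(b_1,\dots,b_\beta)$.
\end{lemma}

\begin{proof}
For a guess $g\in\{0,1,*\}^\beta$, put $b^g_i=v_i$ if $g_i=*$ and $b_i^g=g_i$ otherwise. Let $\Delta_g=8^\beta|w-\sum_{i\le\beta}b_i^g8^{-i}|$, and define the score
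\[
\sigma_g=\ReLU\Big(1-\sum_{g_i=*}\ReLU(1-2\mu_i)-\sum_{g_i\ne*}\ReLU(2\mu_i-1)-\ReLU(4\Delta_g-1)\Big).
\]
Suppose $\sigma_g>0$. Then $\mu_i>0$ where $g_i=*$, $\mu_i<1$ elsewhere, and $\Delta_g<1/2$. By \eqref{eq:corr}, each $b_i-b_i^g$ lies in $\{-1,0,1\}$. The integer $\sum_{i\le\beta}(b_i-b_i^g)8^{\beta-i}$ has modulus less than $1/2+1/7$, so it vanishes. Hence $b_i^g=b_i$ for all $i\le\beta$.

The guess with $g_i=*$ where $\mu_i\ge1/2$, and $g_i=b_i$ elsewhere, has $\Delta_g\le1/7$ and score $1$. It follows that
\[
b_i=\Big[\,v_i+\sum_{g:\,g_i=1}\sigma_g-\sum_{g:\,g_i=0}\sigma_g\Big].
\]
Indeed, the first sum vanishes unless $b_i=1$, and the second vanishes unless $b_i=0$. This proves the formula when $v_i=b_i$. Otherwise $\mu_i=0$, so $b_i\in\{0,1\}$ and the sum corresponding to $b_i$ is at least $1$. These formulas use $O(\beta3^\beta)=O(4^\beta)$ parameters.
\end{proof}

\begin{lemma}[Continuous memory]\label{lem:memory}
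Let $R,L,\beta\ge1$ be integers. There is a ReLU architecture of depth $O(L)$ and size $O(R+4^\beta L)$, and a Lipschitz map from pairs of arrays $b,\lambda\in[0,1]^{R\times L\beta}$ to its parameters, with the following property. If
\begin{equation}\label{eq:admissible}
\lambda_{r,c}=1\ \text{ whenever }\ b_{r,c}\notin\{0,1\},\qquad\text{and}\qquad\sum_{r,c}\lambda_{r,c}\le R,
\end{equation}
then the network maps $(r,c)$ to $b_{r,c}$ for all integers $1\le r\le R$ and $1\le c\le L\beta$.
\end{lemma}

\begin{proof}
The formulas below define the parameters for all $b,\lambda$. We assume \eqref{eq:admissible} when checking the output. Define, entry by entry,
\[
\nu=[4\lambda],\qquad \kappa=[4\lambda-1],\qquad v=[4\lambda-2]\,b,\qquad \mu=[4\lambda-3].
\]
As $\lambda$ increases, $\nu$ will reserve space on the tape, then $\kappa$ will write an address, and only then do the corrections $v,\mu$ become nonzero. They satisfy \eqref{eq:corr}.

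\smallskip
\emph{Step 1: the computation to be simulated.} The state is $z=(r,c,w,y,o)$ with $o\in\R^{2\beta}$. Initially $y=0$, $o=0$ and
\[
w=\sum_{r'=1}^Rw_{r'}\Lambda(r-r'),\qquad\text{where}\quad w_{r'}=\sum_{c'=1}^{L\beta}b_{r',c'}8^{-c'}.
\]
This costs $O(R)$ parameters. For $l=0,\dots,L-1$, round $l$ first \emph{loads} corrections, by adding to $o$ the vector
\[
(o_{(l,i,r)})_{i=1}^{2\beta}:=(v_{r,l\beta+1},\dots,v_{r,l\beta+\beta},\ \mu_{r,l\beta+1},\dots,\mu_{r,l\beta+\beta}).
\]
It then applies a fixed map $E$, which obtains $b_1,\dots,b_\beta$ from $(w,o)$ by Lemma \ref{lem:extract} and sets
\[
y\leftarrow y+\sum_{i\le\beta}\min\{b_i,\Lambda(c-i)\},\quad w\leftarrow8^\beta\Big(w-\sum_{i\le\beta}b_i8^{-i}\Big),\quad c\leftarrow c-\beta,\quad o\leftarrow0 .
\]
After $L$ rounds, $y$ is the requested entry. The map $E$ is a ReLU network of depth $O(1)$ and size $O(4^\beta)$.

\smallskip
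\emph{Step 2: the tape.} Put $h=\lceil R/(L\beta)\rceil$ and $H=h\beta$, so that $R\le HL$. The tape has cells $m=1,\dots,56HL$. Split it into consecutive \emph{chunks} of $h$ cells and consecutive \emph{pages} of $\beta$ chunks. Number the pages $\pi=1,\dots,56L$.

Order the \emph{items} $j=(l,i,r')$ lexicographically, where $0\le l<L$, $1\le i\le2\beta$ and $1\le r'\le R$. Item $j$ has value $o_j$ and address $r_j=r'$. It inherits $\nu_j$ and $\kappa_j$ from the array entry that it describes. Each entry gives two items, so $\sum_j\nu_j\le8R$. Place item $j$ at the real position
\[
q_j=4\sum_{j'\le j}\nu_{j'}+4hi+24Hl .
\]
The term $4hi+24Hl$ is nondecreasing in $j$, and $4\le q_j\le56HL-16H$. Give cell $m$ the address and value
\[
\rho_m=\sum_j\psi(m-q_j)\,\kappa_jr_j,\qquad \xi_m=\sum_j\Lambda(m-q_j)\,o_j .
\]
Say that $m$ \emph{holds} $j$ if $o_j\ne0$ and $|m-q_j|<1$. In that case $\kappa_j=\nu_j=1$. Any other item $j'$ with $\kappa_{j'}>0$ has $\nu_{j'}=1$, so $|q_j-q_{j'}|\ge4$. Therefore
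\begin{equation}\label{eq:cell}
\rho_m=r_j\quad\text{and}\quad\xi_m=\Lambda(m-q_j)\,o_j\qquad\text{if $m$ holds $j$},
\end{equation}
while $\xi_m=0$ if $m$ holds no item.

The intervals $I_{l,i}=[q_{(l,i,1)}-1,\,q_{(l,i,R)}+1]$ are at distance at least $4h-2$ from one another. Give each chunk $C$ the vector
\[
u_C=\sum_{l,i}\Lambda(\dist(C,I_{l,i}))\,\mathbf e_i\in\R^{2\beta},
\]
where the $\mathbf e_i$ are the coordinate vectors. A chunk has diameter $h-1$. So if one of its cells holds an item $(l,i,r')$, then $u_C=\mathbf e_i$.

Finally, put $\zeta_l=q_{(l,2\beta,R)}/H$. Then $\zeta_{l+1}\ge\zeta_l+24$ and $0<\zeta_l\le56L-16$. Items of round $l$ are held only on pages $\pi<\zeta_l+2$, and items of round $l+1$ only on pages $\pi>\zeta_l+16$. We place the map $E$ in the gap, using the switches
\[
\alpha_\pi=\sum_l\psi(\pi-\zeta_l-4),\qquad\gamma_\pi=\sum_l\psi(\pi-\zeta_l-8).
\]

\smallskip
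\emph{Step 3: the network.} The network carries $z$ and a scratch vector $z'$ of the same dimension, initially zero. For each page $\pi$ in turn it performs, in this order,
\begin{align}
o&\leftarrow o+\sum_{C\text{ in page }\pi}u_C\sum_{m\in C}\xi_m\Lambda(r-\rho_m),\label{eq:load}\\
z'&\leftarrow(1-\alpha_\pi)z'+\alpha_\pi E(z),\notag\\
z&\leftarrow(1-\gamma_\pi)z+\gamma_\pi z'.\notag
\end{align}
The quantities $w_{r'},\rho_m,\xi_m,u_C,\alpha_\pi,\gamma_\pi$ do not depend on the input $(r,c)$. They serve as weights and biases, and they are Lipschitz functions of $(b,\lambda)$. One page takes depth $O(1)$ and size $O(H+\beta^2+4^\beta)$. Since $HL\le R+L\beta$, the total depth and size are as claimed.

It remains to compare with Step 1. Both switches vanish outside the windows $(\zeta_l+2,\zeta_l+10)$, and pages inside these windows hold no items. The pages before the $l$th window, and after the previous one if $l>0$, hold exactly the nonzero items of round $l$. By \eqref{eq:cell}, their updates \eqref{eq:load} add to $o$ the total
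\[
\sum_{i,r'}\mathbf e_i\,o_{(l,i,r')}\,\Lambda(r-r')\sum_m\Lambda(m-q_{(l,i,r')})=\sum_i\mathbf e_i\,o_{(l,i,r)},
\]
which is the required load. For $\zeta_l+2<\pi<\zeta_l+6$ the state $z$ does not change, and some $\alpha_\pi$ equals $1$. So $z'$ becomes $E(z)$ and keeps that value. For $\zeta_l+6\le\pi<\zeta_l+10$ the vector $z'$ does not change, and some $\gamma_\pi$ equals $1$. So $z$ becomes $z'$ and keeps that value. Each window therefore applies $E$ exactly once, wherever it lies.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:depth}, upper bounds}

With Theorem \ref{thm:sparse} in mind, we approximate $P$ functions at once.

\begin{lemma}[Construction of the rules]\label{lem:rules}
Let $P,K,L,\beta\ge1$ be integers, let $0<\epsilon<1/2$, and put $N=P\epsilon^{-d/n}$. There is a ReLU architecture of depth $O(L)$ and size
\begin{equation}\label{eq:size}
p=O\Big(\frac NK+\frac N{L\beta}+4^\beta(L+\log^2N)+N^{1/4}\Big),
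\end{equation}
and there are Lipschitz maps $a_k:\F^P\to\R^p$ and $\Phi_k:\F^P\to[0,\infty)$, for $k=1,2,\dots$, such that for every $f=(f_1,\dots,f_P)$:
\begin{enumerate}
\item[(i)] $\sum_k\Phi_k(f)\le K$;
\item[(ii)] if $\Phi_k(f)\le1$, then $|f_e(x)-M(a_k(f))(e,x)|\le\epsilon$ for all $e\in\{1,\dots,P\}$ and $x\in[0,1]^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a multiscale expansion.} Let $T=n+1$, and let $B$ be the cardinal B-spline of degree $n$. It is supported on $[0,T]$ and symmetric about $T/2$. For $t\ge0$, the functions
\[
B_{t,\mm}(x)=\prod_{i=1}^dB(2^tx_i-m_i),\qquad\mm\in\{-n,\dots,2^t-1\}^d,
\]
form a nonnegative partition of unity on the cube. We use three standard facts \cite[Chapter 12]{schumaker}. Their spans $V_t$ are nested. The coefficients of $g\in V_t$ are $O(\|g\|_\infty)$. There are bounded linear maps $\Pi_t:C([0,1]^d)\to V_t$ with $\|g-\Pi_tg\|_\infty=O(2^{-tn})$ for $g\in\F$.

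Expand $\Pi_tg-\Pi_{t-1}g$ in $V_t$, with $\Pi_{-1}=0$. This gives bounded linear functionals $c_{t,\mm}$ and a constant $A\ge1$ such that, for $g\in\F$ and all $J$,
\[
|c_{t,\mm}(g)|\le A2^{-tn},\qquad\Big\|g-\sum_{t=0}^J\sum_\mm c_{t,\mm}(g)B_{t,\mm}\Big\|_\infty\le A2^{-Jn}.
\]
Take the least $J$ with $A2^{-Jn}\le\epsilon/3$, so that $P2^{Jd}\asymp N$. For $0\le t\le J$ put
\[
\omega_t=2^{-(J-t)/2},\qquad\delta_t=\epsilon\omega_t/12,\qquad D_t=(n+1)(J-t)+4 .
\]
Then $\sum_t\omega_t<4$ and $\sum_tD_t\omega_t=O(1)$. The normalized coefficients
\[
y_{t,e,\mm}=\big(c_{t,\mm}(f_e)+A2^{-tn}\big)/\delta_t
\]
lie between $0$ and $8\cdot2^{(n+1/2)(J-t)}\le2^{D_t}-2$. Level $t$ has $N_t=P(2^t+n)^d=O(\omega_t^2N)$ of them.

\smallskip
\emph{Step 2: continuous rounding.} Fix disjoint closed intervals $I_1,I_2,\ldots\subset(0,1)$ of positive length, with middle thirds $I_k'$. Let $\lambda_k:\R\to[0,1]$ be Lipschitz, equal to $1$ on $I_k'+\Z$ and zero off $I_k+\Z$. Then $\sum_k\lambda_k\le1$. Let $g_k(y)$ equal $\lfloor y\rfloor$ if the fractional part of $y$ is to the left of $I_k'$, equal $\lfloor y\rfloor+1$ if it is to the right, and interpolate linearly in between. Then $g_k$ is Lipschitz and $|g_k(y)-y|\le1$.

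Let $\bit_i$ be the piecewise linear interpolant of the $i$th binary digit on the nonnegative integers. Then
\begin{equation}\label{eq:bits}
\sum_{0\le i<D_t}2^i\bit_i(u)=u\qquad\text{for all real }u\in[0,2^{D_t}-1],
\end{equation}
and $\bit_i(g_k(y))\in\{0,1\}$ unless $\lambda_k(y)=1$. Set
\[
L_t=\lceil\omega_tL\rceil,\qquad R_t=\Big\lceil\frac{4N_t}{K\omega_t}+\frac{N_t}{L_t\beta}\Big\rceil,\qquad
\Phi_k(f)=\sum_{t=0}^J\frac1{R_t}\sum_{e,\mm}\lambda_k(y_{t,e,\mm}).
\]
Then $\sum_k\Phi_k\le\sum_tN_t/R_t\le\sum_tK\omega_t/4\le K$, which is (i).

For each $t$ and each $i<D_t$, list the pairs $(e,\mm)$ lexicographically. Write the numbers $\bit_i(g_k(y_{t,e,\mm}))$ and $\lambda_k(y_{t,e,\mm})$, row by row, into two $R_t\times L_t\beta$ arrays padded with zeros. Rule $k$ assigns to these arrays the parameters of Lemma \ref{lem:memory}. All other parameters will be independent of $f$ and $k$, so the rules are Lipschitz and share one architecture. If $\Phi_k(f)\le1$, every pair of arrays satisfies \eqref{eq:admissible}. Assume this from now on.

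\smallskip
\emph{Step 3: evaluation.} Write $S_T(u)=\dist(u,2T\Z)$. Fix $t$ and a residue class $\varrho\in\{0,\dots,2T-1\}^d$ modulo $2T$. The splines with $\mm\equiv\varrho$ have disjoint supports, and on the cube their sum is
\[
B_t^\varrho(x)=\prod_{i=1}^dB\big(T/2+S_T(2^tx_i-\varrho_i-T/2)\big).
\]
Where $B_t^\varrho(x)\ne0$, the index of the nonzero spline is given by $m_i=2^tx_i-S_T(2^tx_i-\varrho_i)$. The place of $(e,\mm)$ in the list is affine in $(e,\mm)$, and division with remainder by $L_t\beta$ gives its row and column. By Lemma \ref{lem:standard} in the appendix, these sawtooth functions and the division take depth $O(1)$ and size $O(N^{1/8})$.

Feed the row and column to copies of the $D_t$ memories of level $t$. Combine their outputs by \eqref{eq:bits}, multiply by $\delta_t$, subtract $A2^{-tn}$, and clip to $[-A-1,A+1]$. The result $Y_t^\varrho(e,x)$ is within $\delta_t$ of $c_{t,\mm}(f_e)$ whenever $\mm\equiv\varrho$ and $B_{t,\mm}(x)\ne0$. Hence
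\[
\Big|f_e(x)-\sum_{t,\varrho}Y_t^\varrho(e,x)B_t^\varrho(x)\Big|\le\frac\epsilon3+\sum_t\delta_t\le\frac{2\epsilon}3 .
\]
There are $O(J)=O(1/\epsilon)$ terms. By Lemma \ref{lem:standard}(c), each can be computed from $Y_t^\varrho$ and the sawtooth values at depth $O(1)$ and size $O(N^{1/8})$, with total error at most $\epsilon/3$. This proves (ii).

Run the subnetworks in parallel, adding each output to a single running sum when it is ready. The depth is $O(L)$ and the size is
\[
O\Big(L+\sum_{t=0}^J\big(D_t(R_t+4^\beta L_t)+N^{1/8}\big)\Big).
\]
Since $R_t=O(1+\omega_tN/K+\omega_tN/(L\beta))$, $L_t\le1+\omega_tL$ and $J=O(\log N)$, this gives \eqref{eq:size}.
\end{proof}

Take $P=1$. By (i), at most $K-1$ indices $k$ have $\Phi_k(f)>1$, so any $K$ of the rules attain accuracy $\epsilon$.

For Theorem \ref{thm:main}, choose $\beta=1$ and $L=\lceil\sqrt N\rceil$. Then \eqref{eq:size} is $O(N/K+\sqrt N)$.

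For Theorem \ref{thm:depth}, let $L_0$ be the constant in the depth bound of Lemma \ref{lem:rules}. Apply the lemma with $\lfloor L/L_0\rfloor$ in place of $L$ and with $\beta=\lceil\delta\log_4N\rceil$. The last two terms of \eqref{eq:size} are $O(\sqrt N)$, and $\sqrt N=O_\delta(N/(L\log N))$. The size is therefore $O_\delta(N/K+N/(L\log N))$. The range $L\le\log N$ is covered by $\delta=1/4$. Since $\CC\le\CC_{\ReLU}$, all the upper bounds follow. \qed

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:depth}, lower bounds}\label{sec:lower}

We measure errors on $\bar\chi^d_s$, with constants depending only on $s$ and $n$. The case $s=d$ is the whole cube.

Fix a smooth $\phi:\R\to[0,1]$ supported in $(-1/2,1/2)$ with $\phi(0)=1$, and an integer $G\ge2$. For an $s$-element set $e\subset\{1,\dots,d\}$ and integers $G/2<m_i\le G$, $i\in e$, consider
\[
32\epsilon\prod_{i\in e}\phi(Gx_i-m_i)\prod_{i\notin e}\phi(x_i).
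\]
On the support of this function, $x_i>1/2$ exactly when $i\in e$. So these functions have disjoint supports, and each attains its maximum $32\epsilon$ at a point of $\bar\chi^d_s$. Their partial derivatives of order at most $n$ are bounded by $C(n)\epsilon G^n$. A suitable $G\asymp\epsilon^{-1/n}$ thus gives $Q\gtrsim N_s$ functions $\varphi_1,\dots,\varphi_Q$ such that
\[
f_\theta=\sum_i\theta_i\varphi_i\in\F\qquad\text{for all }\theta\in[-1,1]^Q .
\]
Let $\Sigma=\{f_\theta:\|\theta\|_\infty=1\}$.

\begin{lemma}[Number of continuous pieces]\label{lem:borsuk}
Let $M:\R^p\to C(\bar\chi^d_s)$ be continuous. Let $A_1,\dots,A_K$ be arbitrary sets with union $\Sigma$, and let $a_k:A_k\to\R^p$ be continuous maps with $\|f-M(a_k(f))\|_\infty\le\epsilon$ for $f\in A_k$. Then $K(p+1)\ge Q$.
\end{lemma}

\begin{proof}
We first replace the $a_k$ by maps defined on all of $\Sigma$. Fix $k$. For $g\in A_k$, choose an open ball $W_g$ about $a_k(g)$ on which $M$ stays within $\epsilon$ of $M(a_k(g))$. Choose $0<\eta_g\le\epsilon$ such that $a_k(g')\in W_g$ for all $g'\in A_k$ within $2\eta_g$ of $g$. Let $U_k\subset\Sigma$ be the union of the open balls of radius $\eta_g$ about the points $g\in A_k$. Take a locally finite partition of unity $(\chi_g)$ on $U_k$ subordinate to these balls, and put $\tilde a_k(f)=\sum_g\chi_g(f)a_k(g)$.

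Given $f\in U_k$, choose $g$ with the largest $\eta_g$ among those with $\chi_g(f)>0$. The others lie within $2\eta_g$ of $g$, so $\tilde a_k(f)\in W_g$ by convexity. Hence $\|f-M(\tilde a_k(f))\|_\infty\le3\epsilon$. Shrink the open cover $(U_k)$ to a closed cover, and extend each $\tilde a_k$ from its closed set to $\Sigma$ by Tietze's theorem. The errors $E_k(f)=\|f-M(\tilde a_k(f))\|_\infty$ are then continuous on $\Sigma$, and $\min_kE_k\le3\epsilon$.

Suppose $K(p+1)\le Q-1$. By the Borsuk--Ulam theorem, the map $(\tilde a_k,E_k)_{k\le K}$ takes the same value at some pair $\pm f\in\Sigma$. For some $k$, both $f$ and $-f$ are then within $3\epsilon$ of the same function. This contradicts $\|f\|_\infty=32\epsilon$.
\end{proof}

The lemma gives $p\gtrsim N_s/K$ for every architecture. Moreover, approximating all $f_\theta$ with $\theta\in\{-1,1\}^Q$ forces the architecture to shatter $Q$ points. We use the VC-dimension bounds of \cite{bmm,bhlm} for size $p$ and depth $L$. For piecewise polynomial activations with bounded degree and number of pieces, the VC dimension is $O(p^2)$ and also $O(pL\log p+pL^2)$. For ReLU it is $O(pL\log p)$.

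The first bound gives $p\gtrsim\sqrt{N_s}$, and $s=d$ completes the proof of Theorem \ref{thm:main}. For Theorem \ref{thm:depth} we may assume $p\le N$. The other two bounds then give $pL\log N\gtrsim N$, for ReLU at any depth and for bi-activation networks when $L\le\log N$. \qed

\begin{remark}
The parameters in \cite{ght} are affine in $f$. With affine rules, size $p\le Q/2$ requires $K\ge2^Q$, so the nonlinearity of our rules is essential. To see this, let $V$ be the kernel of the linear part of $\theta\mapsto a_k(f_\theta)$, so that $\dim V\ge Q/2$, and let $D=V\cap[-1,1]^Q$. The set of $\theta\in[-1,1]^Q$ on which $a_k$ succeeds meets each coset of $V$ inside a translate of $D/16$. If it meets a coset at all, that coset meets $[-2,2]^Q$ in a set containing a translate of $D$. By Fubini's theorem the set has volume at most $16^{-Q/2}4^Q=1$, whereas the cube has volume $2^Q$.
\end{remark}

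\subsection{Proof of Theorem \ref{thm:tests}, Optimal order with $q$ comparisons}

A procedure has at most $2^q$ leaves, so Lemma \ref{lem:borsuk} applies with $K=2^q$. The VC-dimension bounds do not depend on how the parameters are selected.

For the upper bounds, take the rules of Lemma \ref{lem:rules} with $K=2^q$, and bisect as in \cite{knu}. The average of $\Phi_k(f)$ over $1\le k\le2^q$ is at most $1$. Compare the sums of $\Phi_k(f)$ over the two halves of the index set, and keep a half whose sum is no larger than the other's. This tests one continuous functional and keeps the average at most $1$. After $q$ comparisons a single index $k$ remains, with $\Phi_k(f)\le1$. Output $a_k(f)$. \qed

\subsection{Proof of Theorem \ref{thm:sparse}, Optimal order with $K$ rules: low-dimensional subspaces}

Section \ref{sec:lower} gives $p\gtrsim N_s/K+\sqrt{N_s}$. Each coordinate function $x_i$ belongs to $\F$, so every input needs an outgoing weight, and $p\ge d$.

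For the upper bound, consider the $P=(d+1)^s\asymp\binom ds$ tuples $e=(i_1,\dots,i_s)\in\{0,\dots,d\}^s$, numbered by their value in base $d+1$. If the nonzero entries of $e$ are distinct, put
\[
f_e(u)=f\Big(\sum_{j:\,i_j\ne0}u_j\mathbf e_{i_j}\Big),\qquad u\in[0,1]^s,
\]
and otherwise put $f_e=0$. The derivatives of $f$ of order less than $n$ are bounded by $1$ and are $1$-Lipschitz in each variable. Hence $f_e\in\F_{s,n}$, and $f_e$ depends continuously on $f$. Apply Lemma \ref{lem:rules} in dimension $s$, with accuracy $\epsilon/2$, $\beta=1$ and $L=\lceil\sqrt{N_s}\rceil$. This gives an architecture of size $O(N_s/K+\sqrt{N_s})$ and $K$ rules, one of which approximates all the $f_e$ at once. It remains to compute $(e,u)$ from $x\in\bar\chi^d_s$.

Let $\tau=\epsilon/(2s(2s+1))$. For $j=0,\dots,2s$ define the flags $F_i=[x_i/\tau-j]$, $1\le i\le d$. A zero coordinate has flag $0$, and a nonzero coordinate has a fractional flag for at most one $j$. So for at least $s+1$ values of $j$, all flags lie in $\{0,1\}$. Fix such a $j$.

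We collect the flagged coordinates along a balanced binary tree with $O(d)$ nodes. Each node holds a list of $s$ triples, with the flagged ones first and zeros after them. The list at leaf $i$ begins with $(F_i,\,iF_i,\,\min\{x_i,F_i\})$ and is otherwise zero. If a list $X$ has flag sum $F$, its concatenation with a list $Y$ has $m$th entry
\[
X_m+\sum_{r=1}^s\min\{Y_r,\ d\,\Lambda(F+r-m)\},
\]
with the minimum taken in each component. No list overflows, because at most $s$ coordinates are flagged. The tree is thus a ReLU network of size $O(d)$. Its root supplies $(e,u)$ such that $f_e(u)$ is the value of $f$ at $x$ with the unflagged coordinates set to zero. Hence $|f(x)-f_e(u)|\le s\cdot2s\tau\le\epsilon/2$.

For each of the $2s+1$ values of $j$, feed the output of the tree to a copy of the network from Lemma \ref{lem:rules}, using the same rule in all copies. For a successful rule, at least $s+1$ of the outputs lie within $\epsilon$ of $f(x)$. So does their median, which is a ReLU network of size depending only on $s$. \qed

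\section{Conclusions}

The order $\epsilon^{-d/n}$ attained by bi-activation networks improves in direct proportion to the number of continuous rules allowed. The gain stops at a factor of order $\log(1/\epsilon)$ at constant depth, and of order $\epsilon^{-d/(2n)}$ at unrestricted depth. In both cases ReLU networks do as well as bi-activation networks. As in other bit-extraction constructions, the weights need high precision, so continuity of the rules does not imply numerical stability.

We leave two questions open: 1) how the complexity of the analytic classes considered in \cite{ght} depends on $K$, and 2) whether any gain that grows with $K$ can be realized by gradient descent from $K$ fixed initializations.

\appendix
\section{Standard subnetworks}

The following facts rest on the sawtooth constructions of \cite{telgarsky,yar17,lu}.

\begin{lemma}\label{lem:standard}
In the setting of Lemma \ref{lem:rules}, ReLU networks of depth $O(1)$ and size $O(N^{1/8})$ can compute:
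\begin{enumerate}
\item[(a)] $S_G(u)=\dist(u,2G\Z)$ on a given interval of length $O(N)$, for any $G\ge1$;
\item[(b)] the quotient and remainder of an integer $0\le j\le O(N)$ on division by a given integer $G\ge1$;
\item[(c)] the function $(y,u)\mapsto y\prod_{i=1}^dB(u_i)$ on a fixed bounded set, to within $c\epsilon^2$, for any fixed $c>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) After rescaling and shifting by a multiple of the period, it suffices to compute $S_1$ on $[0,m^8]$ for an integer $m=O(N^{1/8})$. The map $u\mapsto S_1(mu)$ sends $[0,1]$ to itself and has $m$ linear pieces, so it is a network of size $O(m)$ with one hidden layer. Since $S_1(mS_1(u))=S_1(mu)$, its eighth iterate is $u\mapsto S_1(m^8u)$.

(b) If $\lfloor j/G\rfloor$ is even, then $S_G(j+1)-S_G(j)=1$ and the remainder is $S_G(j)$. Otherwise the difference is $-1$ and the remainder is $G-S_G(j)$. In both cases the remainder equals
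\[
\big|S_G(j)-G/2+G\big(S_G(j+1)-S_G(j)\big)\big|-G/2 .
\]
The quotient is an affine function of $j$ and the remainder.

(c) The spline $B$ is a linear combination of the functions $\ReLU(u-i)^n$, $0\le i\le n+1$. By the identity $2uv=(u+v)^2-u^2-v^2$, the product is computed exactly by a fixed bi-activation network, as in \cite{ght}. Its intermediate values are bounded, so a small error $\eta$ in each square changes the output by $O(\eta)$. By \cite[Lemma 5.1]{lu}, a ReLU network of width $3m$ and depth $D$ approximates $u^2$ on $[0,1]$ within $m^{-D}$. Any bounded interval reduces to this case by taking absolute values and rescaling. Choose $m=\lceil2N^{1/16}\rceil\ge2\epsilon^{-d/(16n)}$ and a sufficiently large constant $D$. The size is $O(m^2)=O(N^{1/8})$.
\end{proof}

\end{document}
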